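# Auditing Untrusted Predictions in Linear Quadratic Control with Few Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that observes the state sees every past prediction error, so it can learn which of $k$ latent predictions to trust. We determine when this remains possible with few sensors. We consider a known linear plant with linear mixing, quadratic costs, bounded predictions, and sensors with no zeros on the unit circle. The true perturbations are adversarial. A graph $\Gamma$ lists the pairs of prediction streams that may be correlated.

We give a necessary and sufficient condition for a component-wise best-of-both-worlds guarantee, and we determine the square root of its optimal constant up to an additive plant gain. One polynomial-time policy, AUDIT, attains the upper bound without knowing $\Gamma$. For a stable, controllable plant with injective mixing, whose sensors read linear combinations of the sources, the number of generic sensors required is exactly the *maximum likelihood threshold* of $\Gamma$. This is one for uncorrelated predictions, two for trees, at most four for planar graphs, and $k$ for unrestricted predictions.

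## 1 Introduction

Li, Liu and Yue [1] study linear quadratic control when the perturbation is a mixture of $k$ latent sources, each with its own machine-learned prediction. Their policy DISC learns one confidence parameter per source, so as to be nearly optimal under accurate predictions and competitive under bad ones. Like the related methods [2, 3, 4], it relies on seeing the past perturbations, against which every prediction can be checked.

Such a check is often unavailable. A distribution feeder may serve hundreds of loads and carry only a few meters. Errors in different predictions can then cancel at every sensor while still raising the cost, and the controller cannot even evaluate its own past performance.

The authors of [1] ask where else best-of-both-worlds bounds hold. They also observe that their bounds make no use of independence between the latent variables, although disentanglement methods do. We show that the two points are connected. Under partial observation, decorrelation between the predictions takes the place of sensors, and the number of sensors that it saves can be computed.

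**Contributions.** Let $\varepsilon(i)$ be the total squared prediction error of source $i$, and let $\sigma(i)$ be the energy of that source. We seek policies whose cost $J$ compares with the offline optimum $J^\star$ as

$$
J\le J^\star+\alpha\underbrace{\sum_{i=1}^k\min\{\varepsilon(i),\sigma(i)\}}_{\text{component-wise best of both worlds}}+\,o(T). \tag{1}
$$

For linear mixing, bounded predictions, and sensors satisfying Assumption 1, we prove the following.

- **An exact criterion.** Bound (1) is achievable on predictions with correlation graph $\Gamma$ if and only if an explicit semidefinite quantity $\kappa_\Gamma$ is finite. The optimal $\sqrt\alpha$ is within a plant gain $\|N\|$ of $\sqrt{\kappa_\Gamma}$. The lower bound covers all nonlinear and randomized policies (Theorem 4.3).
- **A universal policy.** AUDIT achieves (1) for every graph for which any policy does. The same holds for other classes of predictions, with a $\log T$ factor in the additive term (Corollary 4.1).
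- **The number of sensors.** For stable, controllable plants with injective mixing and sensors that read the sources linearly, (1) is achievable exactly when the Gaussian graphical model on $\Gamma$ has a maximum likelihood estimate, *with the sensor rows as the data* (Theorem 4.4).
- **Further sensing results.** We treat generic state sensors, show that the optimal constant with $p$ sensors scales as $k/p$ in an isotropic plant, and remove knowledge of the mixing matrix when the predictions are broadband (Theorems 4.5–4.7).

When the condition in Theorem 4.4 fails, no policy is both consistent and robust, however long it learns. Decorrelation therefore affects the competitive ratio itself, beyond the speed of learning.

**Related Work.** Our results connect learning-augmented control with undetectable inputs and graphical models. Appendix A discusses the literature and credits the ideas that we reuse.

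## 2 Problem Formulation

*Notational conventions.* Let $[T]=\{0,\dots,T-1\}$ with $T\ge2$, and let $\mathbb T$ be the unit circle. Signals are indexed by $\mathbb Z$, and $\|h\|^2=\sum_t\|h_t\|^2$. The signal $1_Ih$ equals $h$ on the interval $I$ and vanishes elsewhere. The coordinate-wise product is written $\lambda\circ h$.

A *filter* is a real rational matrix $H(z)=\sum_\tau H_\tau z^\tau$ with no pole on $\mathbb T$. It acts by $(Hh)_t=\sum_\tau H_\tau h_{t+\tau}$, and its coefficients decay exponentially. It is *causal* if $H_\tau=0$ for $\tau>0$. We write $H^*(z)=H(1/z)^\top$ and $\|H\|=\max_{\mathbb T}\|H(z)\|$.

Constants $c$ and $O(\cdot)$ may depend on the plant and sensors, including $k$. They never depend on $T$ or on the signals.

### 2.1 Linear Quadratic Control with Latent Perturbations and Few Sensors

Starting from $x_0=0$, the state $x_t\in\mathbb R^n$ and the reading $y_t\in\mathbb R^p$ obey

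$$
x_{t+1}=Ax_t+Bu_t+\theta s_t,\qquad y_t=Cx_t+Ds_t,\qquad t\in[T]. \tag{2}
$$

The latent variables $s_t\in\mathbb R^k$ are arbitrary. The matrices are known, $(A,B)$ is stabilizable, and $(A,C)$ is detectable. Two kinds of sensors will be used in the examples.

- *Meters* have $C=0$.
- *State sensors* report $C'x_{t+1}$. After subtracting $C'Bu_t$, they have $C=C'A$ and $D=C'\theta$. The observation model of [1] is $C'=I$.

The cost is

$$
J=\sum_{t\in[T]}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T,
$$

where $Q,R\succ0$ and $P\succ0$ is the stabilizing solution of the discrete algebraic Riccati equation. Its minimum with $s$ known in advance is $J^\star$. Set

$$
\Omega=R+B^\top PB,\qquad K=\Omega^{-1}B^\top PA,\qquad F=A-BK,
$$

and fix $\rho\in(0,1)$ with $\|F^t\|\le c\rho^t$.

Each $s_t$ has one prediction $\tilde s_t\in[-1,1]^k$. Both signals are zero outside $[T]$. A policy chooses $u_t$ from $y_0,\dots,y_{t-1}$, the predictions $\tilde s_\tau$ with $\tau<t+w$, and private randomness. Throughout, the window satisfies $w\ge\log T/\log(1/\rho)$.

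### 2.2 Performance Benchmark

Let $\varepsilon(i)=\|s(i)-\tilde s(i)\|^2$ and $\sigma(i)=\|s(i)\|^2$, with sums $\varepsilon$ and $\sigma$. We measure prediction quality by

$$
\mathcal E=\min_{\lambda\in[0,1]^k}\|s-\lambda\circ\tilde s\|^2\ \le\ \sum_i\min\{\varepsilon(i),\sigma(i)\}\ \le\ \min\{\varepsilon,\sigma\}. \tag{3}
$$

Our upper bounds use the smallest quantity in (3), and our lower bounds use the largest.

We describe disentanglement by a property of the predictions alone.

**Definition 2.1.** Let $\Gamma$ be a graph on $\{1,\dots,k\}$. The *cross-talk* $\chi_\Gamma$ of $\tilde s$ is the least $\chi\ge0$ such that

$$
\Big|\sum_{t\in I}\tilde s_t(i)\tilde s_{t+\tau}(j)\Big|\le\chi+\Big(\chi\sum_{t\in I}\tilde s_t(i)^2\Big)^{1/2}
$$

for all distinct nonadjacent $i,j$, all intervals $I$, and all lags $\tau$. The predictions are *$\Gamma$-disentangled* if $\chi_\Gamma\le T^{2/3}$.

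The complete graph imposes no restriction. Sinusoids with distinct fixed frequencies in $[0,\pi]$ have cross-talk $O(1)$. If nonadjacent streams are independent, and each stream is a centered sub-Gaussian vector with bounded variance proxy, then $\chi_\Gamma=O(\log T)$ with high probability. To see this, condition on stream $i$ and take a union bound over $i,j,I,\tau$.

**Definition 2.2.** A family of policies, one for each $T$, is *$\alpha$-sensitive on $\Gamma$* if

$$
\mathbb E J\le J^\star+\alpha\mathcal E+o(T)
$$

uniformly over all $s$ and all $\Gamma$-disentangled $\tilde s$. The infimum of such $\alpha$ is $\alpha^\star(\Gamma)\in[0,\infty]$.

If $\theta$ has full column rank, then $\sigma\le cJ^\star$, because $\theta s_t=x_{t+1}-Ax_t-Bu_t$ along the optimal trajectory. Finite sensitivity then gives $1$-consistency and $O(1)$-robustness, up to an additive $o(T)$.

## 3 Audited Confidence Policy

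### 3.1 Warm-Up: What the Controller Sees and What It Needs

Fix $L$ such that $A-LC$ is stable, taking $L=0$ if $A$ is stable. Run the observer

$$
\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad \hat x_0=0.
$$

Whatever the actions, $x-\hat x=\Xi s$ and $y-C\hat x=G_0s$, where

$$
\Xi(z)=(zI-A+LC)^{-1}(\theta-LD),\qquad G_0=C\Xi+D.
$$

**Assumption 1.** The rank of $G_0(z)$ is constant on $\mathbb T$.

This is the usual absence of zeros on the unit circle. It always holds for meters on a stable plant. By inner–outer factorization [18], it gives causal filters $W,G$ such that $G_0=WG$, the filter $W$ has a causal left inverse, and

$$
GG^*=I.
$$

The controller can therefore compute $r=Gs$ causally, and $r$ carries all the information in its readings.

Define the filter

$$
N(z)=\Omega^{1/2}K\,\Xi(z)+\Omega^{-1/2}B^\top(I-zF^\top)^{-1}P\theta. \tag{4}
$$

**Lemma 1.** *For any actions, put $v_t=-\Omega^{1/2}(u_t+K\hat x_t)$. Then*

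$$
J-J^\star=\sum_{t\in[T]}\|v_t-(Ns)_t\|^2.
$$

Thus the controller sees $Gs$ and needs $Ns$. For a confidence vector $\lambda$, the output-feedback version of the $\lambda$-confident action of [1] is

$$
u_t=-K\big(\hat x_t+(\Xi(\lambda\circ\tilde s))_t\big)-\Omega^{-1}B^\top\sum_{\tau=t}^{t+w-1}(F^\top)^{\tau-t}P\theta(\lambda\circ\tilde s_\tau). \tag{5}
$$

It gives $v_t=(N(\lambda\circ\tilde s))_t+O(\rho^w)$.

### 3.2 The Policy AUDIT

The loss in Lemma 1 cannot be observed. AUDIT instead fits the readings by their predicted values. Define the matrix $\Phi_t$ by

$$
\Phi_t\lambda=(G(\lambda\circ\tilde s))_t.
$$

It satisfies $\|\Phi_t\|^2\le b:=1+(\sum_\tau\|G_\tau\|)^2$. The policy changes $\lambda$ rarely, since rapidly changing weights could create correlations between uncorrelated streams.

> **Algorithm 1: AUDIT**, with parameter $\eta\in(0,1/2]$
>
> Initialize $\lambda=0$, $V=2bI$, $U=0$, $g=0$.
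>
> **for** $t=0,\dots,T-1$ **do**
>
> 1. Take the action (5), read $y_t$, and compute $r_t$.
> 2. Set $U\leftarrow U+\Phi_t^\top\Phi_t$ and $g\leftarrow g+\Phi_t^\top(r_t-\Phi_t\lambda)$.
> 3. If $U\not\preceq V/2$, end the current *epoch*:
>    - set $V\leftarrow V+\eta U$;
>    - replace $\lambda$ by the projection of $\lambda+V^{-1}g$ onto $[0,1]^k$ in the norm $\|a\|_V^2=a^\top Va$;
>    - reset $U$ and $g$ to zero.

**Lemma 2.** *Let $I_1,\dots,I_M$ be the epochs and $\lambda_1,\dots,\lambda_M$ their confidence vectors. Then $M\le1+3k\eta^{-1}\log(1+T)$. For every $\lambda\in[0,1]^k$,*

$$
(1-\eta)\sum_{l=1}^M\big\|1_{I_l}G((\lambda_l-\lambda)\circ\tilde s)\big\|^2\le\|s-\lambda\circ\tilde s\|^2+2bk.
$$

Both lemmas are proved in Appendix B.

## 4 Main Results

Assumption 1 is in force in Theorems 4.1–4.3 and Corollary 4.1. We first reduce achievability to one inequality on the predictions. We then evaluate that inequality for correlation graphs.

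### 4.1 A Fundamental Obstruction

**Theorem 4.1** (Necessity of auditing). *Fix a prediction sequence $\tilde s=h$. Suppose a policy, possibly randomized and given all of $h$ in advance, satisfies*

$$
\mathbb EJ\le J^\star+\alpha\min\{\varepsilon,\sigma\}+\Delta\qquad\text{for every }s.
$$

*Then*

$$
\|Nh\|\le(\sqrt\alpha+\|N\|)\,\|Gh\|+2\sqrt\Delta+c(1+\sqrt\alpha).
$$

A prediction that calls for a large action must also announce a large reading. Otherwise it could be nearly correct while the sensors stay at zero. The proof is in Appendix C.

### 4.2 A Matching Guarantee

A *piece* of $\tilde s$ is a signal $h=1_I(\delta\circ\tilde s)$, where $I$ is an interval and $\delta\in[-1,1]^k$. Call $\tilde s$ *$(\kappa,\Delta)$-auditable* if every piece satisfies

$$
\|Nh\|^2\le\kappa\|Gh\|^2+\Delta. \tag{6}
$$

**Theorem 4.2** (Sufficiency of auditing). *If $\tilde s$ is $(\kappa,\Delta)$-auditable, then for every $s$, AUDIT satisfies*

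$$
\sqrt{J-J^\star}\le\Big(\|N\|+\sqrt{\tfrac{\kappa}{1-\eta}}\Big)\sqrt{\mathcal E}+c\sqrt{\frac{(1+\kappa+\Delta)\log T}{\eta}}.
$$

The policy uses neither $\kappa$ nor $\Delta$. The bound holds path by path, so the adversary may be adaptive. Process and sensor noise can be included as extra latent variables whose predictions are zero.

**Corollary 4.1** (Universality). *Consider any set of prediction sequences that is closed under taking pieces. Suppose some policy achieves $\mathbb EJ\le J^\star+\alpha\min\{\varepsilon,\sigma\}+\Delta$ on it. For every $\alpha'>(\sqrt\alpha+2\|N\|)^2$, AUDIT with a small enough fixed $\eta$ achieves*

$$
J\le J^\star+\alpha'\mathcal E+O_{\alpha,\alpha',\eta}\big((1+\Delta)\log T\big)
$$

*on the same set.*

The proofs are in Appendix D.

### 4.3 Disentangled Predictions

Let $\mathcal K_\Gamma$ be the cone of Hermitian positive semidefinite $k\times k$ matrices $X$ with $X_{ij}=0$ for all distinct nonadjacent $i,j$. Define $\kappa_\Gamma\in[0,\infty]$ as the least $\kappa\ge0$ such that

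$$
\operatorname{tr}\big(N(z)XN(z)^*\big)\le\kappa\operatorname{tr}\big(G(z)XG(z)^*\big)\qquad\text{for all }z\in\mathbb T,\ X\in\mathcal K_\Gamma. \tag{7}
$$

Borrowing a term from rigidity theory, we call the sensors *stress-free* if there is no $z\in\mathbb T$ and no nonzero $X\in\mathcal K_\Gamma$ with $G(z)X=0$.

**Theorem 4.3** (Optimal sensitivity). *For every graph $\Gamma$,*

$$
\sqrt{\kappa_\Gamma}-\|N\|\ \le\ \sqrt{\alpha^\star(\Gamma)}\ \le\ \sqrt{\kappa_\Gamma}+\|N\|.
$$

*In particular, $\alpha^\star(\Gamma)$ is finite if and only if $\kappa_\Gamma$ is. Moreover:*

1. *The lower bound still holds if $\mathcal E$ is replaced by $\min\{\varepsilon,\sigma\}$.*
2. *AUDIT with $\eta=1/\log(T+8)$ is $\alpha$-sensitive for every $\alpha>(\sqrt{\kappa_\Gamma}+\|N\|)^2$, simultaneously for all $\Gamma$.*
3. *If the sensors are stress-free, then $\kappa_\Gamma<\infty$. For every $\alpha$ as in part 2, AUDIT with a small enough fixed $\eta$ satisfies, for all $s$ and $\tilde s$,*
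$$
J\le J^\star+\alpha\mathcal E+O_{\alpha,\eta}\big((1+\chi_\Gamma)\log T\big).
$$

For the independent streams described after Definition 2.1, the last term is $O(\log^2T)$ with high probability. The proof is in Appendix E.

### 4.4 Counting Sensors

Regard the rows of $D\in\mathbb R^{p\times k}$ as $p$ data points. In the centered Gaussian graphical model on $\Gamma$, the maximum likelihood estimate maximizes

$$
p\log\det X-\operatorname{tr}(DXD^\top)
$$

over real positive definite $X\in\mathcal K_\Gamma$. The *maximum likelihood threshold* $\operatorname{mlt}(\Gamma)$ is the least $p$ for which a maximizer exists for almost every $D$ [15, 16].

**Theorem 4.4** (Meters). *Let $A$ be stable, $(A,B)$ controllable, $\theta$ of full column rank, and $C=0$. The following are equivalent.*

- *(a) $\alpha^\star(\Gamma)<\infty$.*
- *(b) On $\Gamma$-disentangled predictions, some family of policies is consistent and robust. That is, $\mathbb EJ\le J^\star+o(T)$ when $\varepsilon=0$, and $\mathbb EJ\le\beta J^\star+o(T)$ always, for some constant $\beta$.*
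- *(c) No nonzero real $X\in\mathcal K_\Gamma$ satisfies $DX=0$.*
- *(d) The maximum likelihood estimate exists for the data $D$.*

*When they hold, the meters are stress-free. Consequently, they hold for almost every choice of $p$ meters if and only if $p\ge\operatorname{mlt}(\Gamma)$.*

Condition (c) is a semidefinite feasibility problem. Known values of the threshold [15, 16] give Table 1.

*Table 1: Number of generic meters required under the assumptions of Theorem 4.4.*

| Correlation graph of the predictions | Meters |
|---|---|
| No edges | $1$ |
| Forest with at least one edge | $2$ |
| Cycle | $3$ |
| Planar | at most $4$ |
| Treewidth $\tau$ | at most $\tau+1$ |
| Complete | $k$ |

State sensors see each source through the dynamics, so their response varies with frequency. Recall that the *degeneracy* of $\Gamma$ is the least $d$ such that the vertices can be ordered with at most $d$ later neighbors each.

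**Theorem 4.5** (State sensors). *Let $A$ be stable, let $\theta$ have full column rank, and let $\Gamma$ have degeneracy $d$. Almost every choice of $d+1$ state sensors satisfies Assumption 1 and is stress-free.*

*Conversely, suppose $N(z)$ is injective for some $z\in\mathbb T$. Then $p$ sensors satisfying Assumption 1 give $\alpha^\star(\Gamma)=\infty$ whenever $\Gamma$ has a clique of size greater than $p$.*

The two counts agree for chordal graphs. Beyond the threshold, extra sensors reduce the sensitivity.

**Theorem 4.6** (Price of few sensors). *Let $A$ be stable, and let $\Gamma$ have maximum degree less than $p$, where $p\le k$. Let $\alpha_p$ be the infimum of $\alpha^\star(\Gamma)$ over all choices of $p$ sensors satisfying Assumption 1. Then*

$$
\frac{\max_{z\in\mathbb T}\|N(z)\|_{\mathrm F}}{\sqrt p}-\|N\|\ \le\ \sqrt{\alpha_p}\ \le\ \big(1+\sqrt{\lceil k/p\rceil}\big)\|N\|.
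$$

For $A=0$ and $B=Q=R=\theta=I$, we have $N=I/\sqrt2$. In this case $\alpha_p=(1+o(1))\,k/(2p)$ as $k/p\to\infty$. Theorems 4.4–4.6 are proved in Appendix F.

### 4.5 Unknown Mixing

The preceding counts are worst-case over all predictions with a given graph. Spectrally rich predictions need less.

Fix a stationary process with autocovariances $\bar S_\tau$ and spectral density at least $\gamma I$, where $\gamma>0$. Call $\tilde s$ *broadband with discrepancy $\chi$* if

$$
\Big\|\sum_{t\in I}\tilde s_{t+\tau}\tilde s_t^\top-|I|\bar S_\tau\Big\|\le\chi+\sqrt{\chi|I|}
$$

whenever $I$ and $I+\tau$ are subintervals of $[T]$.

**Theorem 4.7** (Unknown mixing). *Consider state sensors with $(A,C')$ observable, where $C'$ may be a single row. Let $\theta$ be unknown, with entries in $[-1,1]$. There is a version of AUDIT that does not use $\theta$ and satisfies*

$$
J\le J^\star+O(\mathcal E)+O\big((1+\chi)\log T\big)
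$$

*for every $s$ and every broadband $\tilde s$ with discrepancy $\chi$. The constants also depend on $\gamma$ and $\bar S_0$.*

The proof is in Appendix G.

## 5 Examples

**Example A: Voltage control.** In the linearized feeder model of [1] with active injections as sources, $A=0$ and both $B$ and $\theta$ are invertible. A voltage reading $C'x_{t+1}$ is then a meter with $D=C'\theta$. Suppose injection predictions are correlated only between neighboring buses of a radial feeder. Then two generic linear combinations of the voltages suffice for (1), whatever the number of buses. With unrestricted predictions, one reading per bus is necessary.

**Example B: A cycle can hide what no edge can.** Let $\Gamma$ be the cycle $1\text{–}2\text{–}3\text{–}4\text{–}1$, and let

$$
D=\begin{pmatrix}1&1&0&-1\\0&1&1&1\end{pmatrix}.
$$

Any two columns are linearly independent, so no two sources can cancel. Now take independent random signs $a_t,b_t$ and set

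$$
\tilde s_t=\tfrac12(b_t-a_t,\ a_t,\ -a_t-b_t,\ b_t).
$$

Nonadjacent streams are uncorrelated, yet $D\tilde s_t=0$. The readings are the same whether the predictions are exact or there is no perturbation at all. In contrast, the two meters $s(1)+s(3)$ and $s(2)+s(4)$ satisfy condition (c).

## 6 Concluding Remarks

Under output feedback, untrusted predictions can be used safely exactly when the actions that they call for are controlled by the readings that they announce. For meters, this condition turns the number of sensors into a classical graph parameter. It also gives a concrete reason to disentangle predictions: the number of meters required falls from $k$ to one.

**Limitations and Future Directions.** We treat linear mixing and bounded predictions that are issued once. The model of [1] also allows nonlinear mixing and revised predictions. Our bounds on $\sqrt{\alpha^\star}$ differ by $2\|N\|$, and we do not claim that the additive terms are optimal. For state sensors and non-chordal graphs, the exact generic threshold remains open.

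## References

[1] T. Li, H. Liu, and Y. Yue. Disentangling linear quadratic control with untrusted ML predictions. *NeurIPS*, 2024.

[2] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. Low. Robustness and consistency in linear quadratic control with untrusted predictions. *ACM SIGMETRICS*, 2022.

[3] Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *NeurIPS*, 2023.

[4] T. Li. Learning-augmented control: Adaptively confidence learning for competitive MPC. arXiv:2507.14595, 2025.

[5] D. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.

[6] M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

[7] G. Goel and B. Hassibi. Regret-optimal measurement-feedback control. *L4DC*, 2021.

[8] V. Preciado. Decision-relevant forecast calibration for predictive control. arXiv:2611.21203, 2026.

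[9] F. Pasqualetti, F. Dörfler, and F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Transactions on Automatic Control*, 2013.

[10] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.

[11] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[12] B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[14] A. Dempster. Covariance selection. *Biometrics*, 1972.

[15] S. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 1993.

[16] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 2018.

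[17] D. Bernstein, S. Dewar, S. Gortler, A. Nixon, M. Sitharam, and L. Theran. Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability*, 2024.

[18] B. Francis. *A Course in $H_\infty$ Control Theory*. Springer, 1987.

[19] A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II*, 1970.

## A Related Work

**Control with Untrusted Predictions.** Scalar confidence learning was introduced in [2] and developed in [3, 4]. The latent model and the vector of confidences come from [1]. These works observe past perturbations, so the obstruction in Theorem 4.1 does not arise for them. Preciado [8] studies which calibration tests on a forecast matter for a control decision. Our question concerns what a fixed set of plant sensors can verify online.

**Control under Partial Observation.** The regret guarantees of [6] concern costs on the observed outputs, which the learner can evaluate. Our cost depends on the hidden state. The controllers of [7] handle hidden-state costs but do not adapt to untrusted predictions. Perturbations that leave the readings unchanged are the undetectable inputs of secure control [9]. The use of uncorrelated or persistently exciting inputs to separate their effects on one output is classical in system identification [10].

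**Online Learning.** The identity behind Lemma 1 is standard [2, 5]. Algorithm 1 is an online Newton step [11] with rare updates in the spirit of [13]. Its analysis uses the energy argument of [12].

**Graphical Models.** The existence problem for the maximum likelihood estimate goes back to [14, 15]. Its connection with rigidity and positive semidefinite stresses is developed in [16, 17]. The equivalence of (c) and (d) in Theorem 4.4 and the threshold values in Table 1 are known. Their equivalence with the control guarantees (a) and (b) is, to our knowledge, new.

## B Useful Lemmas

### B.1 Proof of Lemma 1

With $s$ known, the optimal cost-to-go is $x^\top Px+2x^\top q_t+\text{const}$, where $q_T=0$ and $q_t=F^\top(P\theta s_t+q_{t+1})$. Completing the square in each Bellman equation and summing gives

$$
J-J^\star=\sum_{t\in[T]}\Big\|\Omega^{1/2}\Big(u_t+Kx_t+\Omega^{-1}B^\top\sum_{\tau\ge t}(F^\top)^{\tau-t}P\theta s_\tau\Big)\Big\|^2.
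$$

Substitute $x_t=\hat x_t+(\Xi s)_t$. ∎

### B.2 Proof of Lemma 2

Let $U_l,g_l$ be the totals in epoch $l$. Set $V_0=2bI$ and $V_l=V_{l-1}+\eta U_l$. For the analysis, perform an update after the last epoch too.

Each triggered update multiplies $\det V$ by more than $1+\eta/2$. Since $V\preceq(2+T)bI$ and $\log(1+\eta/2)\ge\eta/3$, the bound on $M$ follows.

One step adds at most $bI$ to $U$. Hence

$$
U_l\preceq V_{l-1}/2+bI\preceq V_l.
$$

Put $e=s-\lambda\circ\tilde s$ and $\delta_l=\lambda_l-\lambda$. Stack the matrices $\Phi_t$ of epoch $l$ into $\Phi$, and the vectors $(Ge)_t$ into $\nu_l$. Then

$$
U_l=\Phi^\top\Phi,\qquad g_l=\Phi^\top(\nu_l-\Phi\delta_l),\qquad \Phi V_l^{-1}\Phi^\top\preceq I.
$$

Projection does not increase the distance to $\lambda$, so

$$
\begin{aligned}
\|\delta_{l+1}\|_{V_l}^2&\le\|\delta_l\|_{V_l}^2+2\langle\Phi\delta_l,\nu_l-\Phi\delta_l\rangle+\|\nu_l-\Phi\delta_l\|^2\\
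&=\|\delta_l\|_{V_{l-1}}^2-(1-\eta)\|\Phi\delta_l\|^2+\|\nu_l\|^2.
\end{aligned}
$$

Sum over $l$, using $\|\delta_1\|_{V_0}^2\le2bk$ and $\|Ge\|\le\|e\|$. ∎

### B.3 Cutting a Signal

**Lemma 3.** *For a filter $H$, a bounded signal $a$, and a finite interval $I$,*

$$
\|1_IHa-H(1_Ia)\|\le\Big(\sum_\tau\sqrt{2|\tau|}\,\|H_\tau\|\Big)\sup_t\|a_t\|.
$$

*Proof.* For a shift by $\tau$, the two signals differ in at most $2|\tau|$ positions, each by at most $\sup_t\|a_t\|$. Sum over $\tau$. ∎

### B.4 From Matrices to Signals

For a finitely supported signal $h$, write $S_\tau=\sum_th_{t+\tau}h_t^\top$. Every $k\times k$ filter $H$ satisfies

$$
\langle h,Hh\rangle=\sum_\tau\operatorname{tr}(H_\tau S_\tau),\qquad|\operatorname{tr}(H_\tau S_\tau)|\le\|H_\tau\|\,\|h\|^2. \tag{8}
$$

**Lemma 4.** *Let $H=H^*$ be a filter with $\operatorname{tr}(H(z)X)\ge0$ for all $z\in\mathbb T$ and $X\in\mathcal K_\Gamma$. For every piece $h$ of $\tilde s$ and every integer $m\ge1$,*

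$$
\langle h,Hh\rangle\ge-c_H\Big(\frac{\|h\|^2}{m}+m\big(\chi_\Gamma+\sqrt{\chi_\Gamma}\,\|h\|\big)\Big).
$$

*Proof.* Write $h=1_I(\delta\circ\tilde s)$ and $\mu=\chi_\Gamma+\sqrt{\chi_\Gamma}\|h\|$. Applying Definition 2.1 on $I\cap(I-\tau)$ shows that every non-edge entry of $S_\tau$ has modulus at most $\mu$. Define

$$
X(z)=\sum_{|\tau|<m}(1-|\tau|/m)S_\tau z^{-\tau}.
$$

This matrix is positive semidefinite on $\mathbb T$, because it is the periodogram of $h$ convolved with the Fejér kernel.

Let $E(z)$ be its non-edge part. Then $\|E(z)\|\le km\mu$, so

$$
X(z)-E(z)+km\mu I\in\mathcal K_\Gamma.
$$

It follows that $\operatorname{tr}(H(z)X(z))\ge-2k^2\|H\|m\mu$. Averaging over $\mathbb T$ gives

$$
\sum_{|\tau|<m}(1-|\tau|/m)\operatorname{tr}(H_\tau S_\tau)\ge-2k^2\|H\|m\mu.
$$

By (8), the left side differs from $\langle h,Hh\rangle$ by at most $m^{-1}\|h\|^2\sum_\tau|\tau|\|H_\tau\|$. ∎

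### B.5 Predictions with a Prescribed Spectrum

**Lemma 5.** *Fix $z_0\in\mathbb T$, a matrix $X\in\mathcal K_\Gamma$ with $\operatorname{tr}X\le1/k$, and an integer $m\ge1$. For $T$ divisible by $m$, there is a random prediction sequence $h$ with the following properties.*

1. *It is $\Gamma$-disentangled with probability $1-o(1)$ as $T\to\infty$.*
2. *For every filter $H$,*
$$
\mathbb E\|Hh\|^2=\tfrac T2\big(\operatorname{tr}(H(z_0)XH(z_0)^*)+O_H(1/m)\big).
$$
3. *If $D$ is real and $DX=0$, then $Dh_t=0$ for all $t$.*

*Proof.* Write $X=\sum_{j=1}^ka_ja_j^*$. Then $\sum_j\|a_j\|\le\sqrt{k\operatorname{tr}X}\le1$. Split $[T]$ into blocks of length $m$. In each block, draw fresh independent uniform phases $\zeta_j\in\mathbb T$ and set

$$
h_t=\operatorname{Re}\Big(z_0^t\sum_j\zeta_ja_j\Big)\in[-1,1]^k.
$$

Part 3 holds because $DX=0$ forces $Da_j=0$ for every $j$.

We have $\mathbb Eh_{t+\tau}h_t^\top=\frac12\operatorname{Re}(z_0^\tau X)$ if $t$ and $t+\tau$ lie in the same block, and zero otherwise. Thus

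$$
\mathbb ES_\tau=\tfrac T2(1-|\tau|/m)_+\operatorname{Re}(z_0^\tau X).
$$

Applying (8) to $H^*H$ proves part 2.

Each cross sum in Definition 2.1 has mean zero, and it changes by at most $4m$ when one block is redrawn. By McDiarmid's inequality, its modulus exceeds $T^{2/3}$ with probability at most $2\exp(-T^{1/3}/(8m))$. A union bound over the $O(T^3)$ sums proves part 1. ∎

## C Proof of Theorem 4.1

**Step 1: An invisible perturbation near the prediction.** The filter $\Pi=I-G^*G$ satisfies

$$
G\Pi=0,\qquad\|h-\Pi h\|=\|Gh\|.
$$

Write $\Pi=\Pi_0/q$, where $\Pi_0$ is a polynomial matrix of degree at most $d_0$ and $q$ is a scalar polynomial with no zero on $\mathbb T$. The signal $a=q^{-1}h$ is bounded by a constant. Put

$$
I=\{d_0,\dots,T-1\},\qquad s'=\Pi_0(1_Ia).
$$

Then $s'$ is bounded and supported in $[T]$. Since $G\Pi_0=0$, we have $Gs'=0$ exactly. Lemma 3 gives $\|s'-1_I\Pi h\|\le c$, and clearly $\|h-1_Ih\|\le c$. Therefore

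$$
\|s'-h\|\le\|Gh\|+c. \tag{9}
$$

**Step 2: Two indistinguishable instances.** Run the policy on $s=0$ and on $s=s'$, with prediction $h$ and the same randomness. In both runs $y_t=C\hat x_t$ for every $t$. By induction, the actions and the signal $v$ coincide.

In the first run $\sigma=0$. In the second, $\varepsilon=\|s'-h\|^2$. Lemma 1 and the assumed guarantee give

$$
\mathbb E\|1_{[T]}v\|^2\le\Delta,\qquad\mathbb E\|1_{[T]}(v-Ns')\|^2\le\alpha\|s'-h\|^2+\Delta.
$$

Hence $\|1_{[T]}Ns'\|\le\sqrt\alpha\|s'-h\|+2\sqrt\Delta$. Using Lemma 3 once more,

$$
\|Nh\|\le\|1_{[T]}Nh\|+c\le(\sqrt\alpha+\|N\|)\|s'-h\|+2\sqrt\Delta+c.
$$

Substitute (9). ∎

## D Proofs of Theorem 4.2 and Corollary 4.1

Let $\lambda$ attain $\mathcal E$. Put $e=s-\lambda\circ\tilde s$ and $\delta_l=\lambda_l-\lambda$. During epoch $l$,

$$
v_t-(Ns)_t=(N(\delta_l\circ\tilde s))_t-(Ne)_t+O(\rho^w).
$$

Since $\rho^w\le1/T$, Lemma 1 gives

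$$
\sqrt{J-J^\star}\le\|N\|\sqrt{\mathcal E}+\Big(\sum_l\|1_{I_l}N(\delta_l\circ\tilde s)\|^2\Big)^{1/2}+c. \tag{10}
$$

The signal $h_l=1_{I_l}(\delta_l\circ\tilde s)$ is a piece of $\tilde s$. Apply Lemma 3 to $N$, then (6), then Lemma 3 to $G$:

$$
\begin{aligned}
\|1_{I_l}N(\delta_l\circ\tilde s)\|&\le\sqrt\kappa\,\|Gh_l\|+\sqrt\Delta+c\\
&\le\sqrt\kappa\,\|1_{I_l}G(\delta_l\circ\tilde s)\|+c\sqrt{1+\kappa+\Delta}.
\end{aligned}
$$

By Minkowski's inequality and Lemma 2, the middle term of (10) is at most

$$
\sqrt{\frac{\kappa(\mathcal E+2bk)}{1-\eta}}+c\sqrt{M(1+\kappa+\Delta)}.
$$

The bound on $M$ proves Theorem 4.2.

For the corollary, apply Theorem 4.1 to every piece and square the result. For any $\kappa>(\sqrt\alpha+\|N\|)^2$, each sequence in the set is then $(\kappa,O_{\alpha,\kappa}(1+\Delta))$-auditable. Choose $\kappa$ and $\eta$ so that

$$
\|N\|+\sqrt{\kappa/(1-\eta)}<\sqrt{\alpha'},
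$$

and square the bound of Theorem 4.2. ∎

## E Proof of Theorem 4.3

**Step 1: Lower bound.** Suppose some family achieves $\mathbb EJ\le J^\star+\alpha\min\{\varepsilon,\sigma\}+o(T)$. Since $\|Gh\|\le\sqrt{kT}$, Theorem 4.1 gives

$$
\|Nh\|^2\le(\sqrt\alpha+\|N\|)^2\|Gh\|^2+o(T)
$$

uniformly over $\Gamma$-disentangled $h$.

Take the random $h$ of Lemma 5. The event that it is not $\Gamma$-disentangled contributes $o(T)$ to either expectation. Take expectations, divide by $T$, let $T\to\infty$, and then let $m\to\infty$. This gives (7) at $(z_0,X)$ with $\kappa=(\sqrt\alpha+\|N\|)^2$.

The inequality is homogeneous in $X$, and $z_0$ is arbitrary. Hence $\sqrt{\kappa_\Gamma}\le\sqrt\alpha+\|N\|$. This proves the lower bound and part 1.

**Step 2: Upper bound.** Suppose $\kappa_\Gamma<\infty$. Lemma 4 with $H=\kappa_\Gamma G^*G-N^*N$ shows that every piece satisfies

$$
\|Nh\|^2\le\kappa_\Gamma\|Gh\|^2+c\Big(\frac{\|h\|^2}m+m\big(\chi_\Gamma+\sqrt{\chi_\Gamma}\|h\|\big)\Big). \tag{11}
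$$

Use $\|h\|^2\le kT$, $\chi_\Gamma\le T^{2/3}$, and $m=\lceil T^{1/12}\rceil$. The predictions are then $(\kappa_\Gamma,O(T^{11/12}))$-auditable. Theorem 4.2 with $\eta=1/\log(T+8)$ proves the upper bound and part 2.

**Step 3: Stress-free sensors.** For $X\succeq0$, we have $\operatorname{tr}(GXG^*)=0$ only if $GX=0$. Compactness therefore gives a finite $\kappa_+$ with

$$
\operatorname{tr}X\le\kappa_+\operatorname{tr}(G(z)XG(z)^*)\qquad\text{on }\mathbb T\times\mathcal K_\Gamma.
$$

In particular, $\kappa_\Gamma\le\kappa_+\|N\|^2$.

Fix $a>0$. Choosing a large constant $m$ in (11) and using the AM–GM inequality gives

$$
\|Nh\|^2\le\kappa_\Gamma\|Gh\|^2+a\|h\|^2+c_a\chi_\Gamma.
$$

The same argument with $(I,\kappa_+)$ in place of $(N,\kappa_\Gamma)$, and with $a=1/2$, gives

$$
\|h\|^2\le2\kappa_+\|Gh\|^2+c\chi_\Gamma.
$$

Thus, for every $\kappa>\kappa_\Gamma$, every prediction sequence is $(\kappa,O_\kappa(\chi_\Gamma))$-auditable. Theorem 4.2 proves part 3. ∎

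## F Proofs of Theorems 4.4–4.6

In this appendix $A$ is stable and $L=0$. Hence $N$ does not depend on the sensors.

### F.1 Proof of Theorem 4.4

Here $G_0=D$, so $\ker G(z)=\ker D$ for all $z\in\mathbb T$.

**(c) implies (a).** Suppose $X\in\mathcal K_\Gamma$ is nonzero and $DX=0$. Then $\operatorname{Re}X$ is a real member of $\mathcal K_\Gamma$ with the same trace, and $D\operatorname{Re}X=0$. So (c) implies that the meters are stress-free, and Theorem 4.3 applies.

**(a) implies (b).** This follows from (3) and $\sigma\le cJ^\star$.

**(b) implies (c).** Suppose a nonzero real $X\in\mathcal K_\Gamma$ has $DX=0$, and scale it so that $\operatorname{tr}X\le1/k$. By (4), the coefficient of $z^\tau$ in $N(z)X$, for $\tau\ge0$, is

$$
\Omega^{-1/2}B^\top(F^\top)^\tau P\theta X.
$$

These coefficients cannot all vanish, because $(F,B)$ is controllable and $P\theta X\ne0$. Choose $z_0\in\mathbb T$ with $N(z_0)X\neq0$. For a large fixed $m$, Lemma 5 gives predictions $h$ with $Dh=0$ and $\mathbb E\|Nh\|^2\ge c'T$, where $c'>0$.

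With prediction $h$, the instances $s=0$ and $s=h$ produce the same readings. Whenever $h$ is $\Gamma$-disentangled:

- robustness on $s=0$ forces $\mathbb E\|1_{[T]}v\|^2=o(T)$;
- consistency on $s=h$ forces $\mathbb E\|1_{[T]}(v-Nh)\|^2=o(T)$.

By Lemma 3, $\|Nh\|^2=o(T)$ for all such $h$. The remaining event has probability $o(1)$, so $\mathbb E\|Nh\|^2=o(T)$. This is a contradiction.

**(c) is equivalent to (d).** If $X_0$ violates (c), the likelihood tends to $+\infty$ along $X+tX_0$. If (c) holds, compactness gives $\operatorname{tr}(DXD^\top)\ge c'\operatorname{tr}X$ on the real cone, with $c'>0$. The likelihood then has compact superlevel sets and attains its maximum.

Finally, adding rows to $D$ preserves (c). The last assertion follows from the definition of $\operatorname{mlt}(\Gamma)$. ∎

### F.2 Proof of Theorem 4.5

For state sensors, $G_0(z)=C'(I-A/z)^{-1}\theta$.

**Step 1: Generic minors have no zeros on $\mathbb T$.** Let $\theta'$ consist of any $d+1$ columns of $\theta$, and put $\Psi(z)=(I-A/z)^{-1}\theta'$. We show that for almost every $C'$, the matrix $C'\Psi(z)$ is invertible on all of $\mathbb T$.

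Choose $Z\succ0$ with $A^\top ZA\prec Z$, and set $C_0=\theta'^\top Z$. For $a\ne0$ and $f=\Psi(z)a$,

$$
\operatorname{Re}\big(a^*C_0\Psi(z)a\big)=\|f\|_Z^2-\operatorname{Re}\big((Af/z)^*Zf\big)>0\qquad(1\le|z|\le\infty).
$$

Hence $H=(C'\Psi)(C_0\Psi)^{-1}$ is real rational and bounded on $|z|\ge1$. On $\mathbb T$, the matrix $(C'+tC_0)\Psi(z)$ is singular exactly when

$$
\varphi(z,t):=\det(tI+H(z))=0.
$$

For real $t$ and $z\in\mathbb T$, conjugation then gives $\varphi(1/z,t)=0$ as well.

Let $\psi$ be the monic greatest common divisor of $\varphi(z,t)$ and $\varphi(1/z,t)$ in $\mathbb C(z)[t]$. For all but finitely many $z$, its roots are eigenvalues of both $-H(z)$ and $-H(1/z)$, so they are uniformly bounded. The coefficients of $\psi$ are therefore bounded rational functions, hence constants.

The two cofactors are coprime, so their resultant vanishes at only finitely many $z$. Consequently, only finitely many real $t$ make $\varphi(\cdot,t)$ vanish somewhere on $\mathbb T$.

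The set of bad matrices $C'$ is closed, and it meets every line parallel to $C_0$ in a finite set. By Fubini's theorem it has measure zero.

**Step 2: Eliminating vertices.** By Step 1, for almost every $C'$, every $d+1$ columns of $G_0(z)$ are independent for all $z\in\mathbb T$. In particular, Assumption 1 holds.

Suppose $G_0(z)X=0$ with $X\in\mathcal K_\Gamma$. Order the vertices so that each has at most $d$ later neighbors. The first column of $X$ has at most $d+1$ nonzero entries and lies in $\ker G_0(z)$. It therefore vanishes, and so does the first row. Continuing in order gives $X=0$.

**Step 3: The converse.** Take $z$ at which $N(z)$ is injective. A clique of size greater than $p$ supports a nonzero vector $a\in\ker G(z)$. The matrix $aa^*\in\mathcal K_\Gamma$ violates (7) for every finite $\kappa$. Apply Theorem 4.3. ∎

### F.3 Proof of Theorem 4.6

Taking $X=I$ in (7) and using $\operatorname{tr}(GG^*)\le p$ gives

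$$
\kappa_\Gamma\ge\max_{z\in\mathbb T}\|N(z)\|_{\mathrm F}^2/p.
$$

For the upper bound, we use the Hajnal–Szemerédi theorem [19]: a graph of maximum degree less than $p$ has a proper $p$-coloring whose class sizes differ by at most one. Use meters whose rows are the normalized indicator vectors of the classes, so that $G=D$. No class contains an edge. Hence, for every $X\in\mathcal K_\Gamma$,

$$
\operatorname{tr}(DXD^\top)\ge\frac{\operatorname{tr}X}{\lceil k/p\rceil}.
$$

This gives $\kappa_\Gamma\le\lceil k/p\rceil\|N\|^2$. Both bounds now follow from Theorem 4.3. ∎

## G Proof of Theorem 4.7

**Step 1: A model with known mixing.** Write $\theta=\theta^+-\theta^-$, using entrywise positive and negative parts. Introduce $2nk$ latent variables indexed by $(a,i,\pm)$. Give variable $(a,i,\pm)$:

- the $a$-th unit vector as its mixing column;
- the true value $\pm\theta^\pm_{ai}s(i)$;
- the prediction $\pm\tilde s(i)$.

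The perturbations and readings are unchanged, and the new mixing matrix $\theta_{\mathrm{new}}$ is known and surjective. The confidences $\theta^\pm_{ai}\lambda(i)$ show that the new benchmark is at most $n\mathcal E$.

Substituting $C=C'A$ and $D=C'\theta_{\mathrm{new}}$ gives

$$
G_0(z)=C'\big(I-A(I-LC')/z\big)^{-1}\theta_{\mathrm{new}}. \tag{12}
$$

This matrix has constant rank on $\mathbb T$, so Assumption 1 holds. Run AUDIT on the new model with $\eta=1/2$.

**Step 2: The new predictions are auditable.** A piece $h$, with $I\subseteq[T]$, produces the perturbation $\Theta(1_I\tilde s)$, where $\Theta$ is an $n\times k$ matrix with entries in $[-2,2]$. For fixed filters $N'$ and $G'$,

$$
Nh=N'\Theta(1_I\tilde s),\qquad Gh=G'\Theta(1_I\tilde s).
$$

In particular, $\|Nh\|^2\le c\|\Theta\|^2|I|$.

The pair $(A-ALC',C')$ is observable. By (12), the filter $G'\Theta$ vanishes only if $\Theta=0$. Hence the average of $\|G'(z)\Theta\|_{\mathrm F}^2$ over $\mathbb T$ is at least $c'\|\Theta\|^2$, for some $c'>0$.

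The lag-$\tau$ correlation matrix of $1_I\tilde s$ differs from $|I|\bar S_\tau$ by at most $\chi+\sqrt{\chi|I|}+c|\tau|$. Apply (8) to $(G'\Theta)^*(G'\Theta)$, and use the lower bound on the spectral density:

$$
\begin{aligned}
\|Gh\|^2&\ge c'\gamma\|\Theta\|^2|I|-c\|\Theta\|^2\big(1+\chi+\sqrt{\chi|I|}\big)\\
&\ge\tfrac12c'\gamma\|\Theta\|^2|I|-c(1+\chi).
\end{aligned}
$$

The new predictions are therefore $(O(1),O(1+\chi))$-auditable. Theorem 4.2 completes the proof. ∎
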